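# Sharp Large-$N$ Power Counting for Point-Cloud Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the points of a cloud must know about each other to evaluate the score of a diffusion model. The data are arbitrary exchangeable clouds of $N$ points in a ball of radius $R$ in fixed dimension $m$. The score error is summed over all points, and the readout applied at each point is unrestricted. For noise levels $\sigma$ with $R/\sigma$ bounded, truncating the pooled moments at degree $k$ is governed by the number $\kappa_{k+1}=N(R/\sigma)^{2k+2}/(k+1)!$. The worst-case error tends to zero when this number is polynomially small in $N$, and equals $\kappa_{k+1}N^{o(1)}$ when it is polynomially large. At fixed noise the threshold degree is therefore asymptotic to $\log N/\log\log N$. Rounded moments are then asymptotically the shortest message that can be broadcast to the points, learned or not. Its length is $\mathcal I\sim(\log N/\log\log N)^m\log_2N/(2(m+1)!)$ bits, and learning the score takes $2^{(1+o(1))\mathcal I}$ training clouds in the worst case. For polynomially small noise the shortest message has $\min\{N,(R/\sigma)^m\}$ bits, up to logarithmic factors.

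**Contents.** 1 Introduction · 2 Point-cloud scores and their global context · 3 Polynomial structure of the noised cloud · 4 Pooled moments as a sufficient message · 5 Lower bounds from hidden moments · 6 Local moments at low noise · 7 Outlook

## 1 Introduction

Generative models for jets and other point clouds have to respect the reordering of their $N$ constituents. A cheap way to do so is to pool a few features over the cloud and hand the result back to every point [2–4]. The cost is linear in $N$, but everything a point learns about the others must pass through the pooled vector. Its size is usually chosen by experiment.

Ref. [1] proposes to make this choice by power counting. It expands the reverse drift in equivariant operators built from pooled moments, and controls the expansion under the hypothesis that the dimensionless coefficients are of order one. It names $1/N$ as a further expansion parameter and leaves that counting undeveloped. Three questions remain: which moments the exact score depends on, at which noise level each of them enters, and whether other features could do better.

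General approximation theory is pessimistic here. Uniform approximation of all continuous symmetric functions of $N$ real numbers needs $N$ pooled features [5], and Ref. [6] gives rates for Hölder classes. A score, however, is a special function, the logarithmic gradient of an average of permanents [7].

The closest earlier results come from compound decision theory. For a known bounded configuration on the line, observed in random order, the optimal denoiser differs from a pointwise rule by a bounded total error [8–10]. For an unknown configuration, empirical Bayes rules come within a polylogarithmic total error of the pointwise rule [11, 12], and no prior-independent rule achieves a bounded one [13]. At fixed noise these errors do not vanish, so they do not certify a sampler.

Moments are also known to order the information in latent-variable models at low signal-to-noise ratio [14, 15]. Ref. [16] shows that moment estimators are asymptotically efficient there, for a fixed finite-dimensional model with the sample size sent to infinity first. In our setting the prior is arbitrary, the points are dependent, and $N$, $\sigma$ and the degree vary together.

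For exchangeable data with bounded support in fixed dimension, and with unrestricted readouts, we prove the following worst-case results:

(i) For bounded $R/\sigma$, the first neglected coupling $\kappa_{k+1}$ decides whether moments up to degree $k$ suffice, outside the window $\kappa_{k+1}=N^{o(1)}$. When it is polynomially large, it gives the truncation error up to a factor $N^{o(1)}$;

(ii) For $N^{-1/2+\epsilon}\le R/\sigma\le O(1)$, we find the shortest broadcast message including its leading constant. Rounded moments attain it, and a shorter message forces a diverging error;

(iii) At fixed noise, the same quantity is the exact exponent of the number of training clouds;

(iv) For polynomially small noise, the shortest message has $\min\{N,(R/\sigma)^m\}$ bits up to logarithmic factors.

The proofs build on the permanent bound of Han and Niles-Weed [9], the recurrence method of Chen and Wu for one-dimensional Bernstein inequalities [17], and Barvinok's interpolation method [18]. The lower bounds use moment-matched priors, as in Ref. [19].

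Section 2 states the theorems and their consequences. Section 3 develops the polynomial estimates, which Section 4 turns into a readout. Section 5 proves the lower bounds, Section 6 treats low noise, and Section 7 gives an outlook.

## 2 Point-cloud scores and their global context

We first fix the loss and the class of models. We then state the four theorems and read off what they imply at each noise level.

### 2.1 Broadcast models

Fix $m\ge1$. A *data law* is the law of a cloud $X=(X_1,\dots,X_N)$ of points in $\mathbb R^m$ that is invariant under permutations and satisfies $|X_i|\le R$. The noised cloud is $Z=X+\sigma\xi$ with $\xi$ standard Gaussian. Its density $p_\sigma$ has the score $s=\nabla\log p_\sigma$, and $\sigma^2s(Z)=\mathbb E[X|Z]-Z$. The loss of a model $\hat s$ is

$$\mathcal E=\sigma^2\,\mathbb E\sum_{i=1}^N|\hat s_i(Z)-s_i(Z)|^2 .\tag{2.1}$$

The sum is not divided by $N$, because the total is what controls the generated distribution. Start the reverse SDE from a centered Gaussian at noise level $RN$, use a model with bounded denoiser $z+\sigma^2\hat s(z)$, and call the output $\hat p_\sigma$. Girsanov's theorem gives [20]

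$$\mathrm{KL}(p_\sigma\|\hat p_\sigma)\le\frac1{2N}+\int_\sigma^{RN}\mathcal E(\sigma')\,\frac{d\sigma'}{\sigma'} .\tag{2.2}$$

A *broadcast model* has the form

$$\hat s_i(z)=F\big(z_i,W(z)\big),\tag{2.3}$$

with a *message* $W$ and a measurable *readout* $F$. The readout may depend on the data law, on $N$ and on $\sigma$. We consider two restrictions on the message.

- In a *degree-$k$ model*, $W$ consists of the pooled moments $\frac1N\sum_jz_j^\alpha$ with $1\le|\alpha|\le k$.
- In a *$B$-bit model*, $W$ is any function of the cloud with at most $2^B$ values. It may also depend on the data law.

The second class contains every finite-precision network whose points interact only through global vectors, with any number of pooling rounds [3] or inducing points [4]. The message is the concatenation of those vectors.

### 2.2 The large-$N$ power counting

A data moment of degree $j$ has size $R^j$. At high noise it can be estimated from the noised cloud with an error of order $\sigma^j\sqrt{j!/N}$. This suggests the couplings and the bit count

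$$D=\frac R\sigma,\qquad \kappa_j=\frac{ND^{2j}}{j!},\qquad \mathcal I=\frac12\sum_{j\ge1}\binom{j+m-1}{m-1}\log_2^+\kappa_j ,\tag{2.4}$$

where $\log_2^+=\max(\log_2,0)$. All four theorems hold for sufficiently large $N$, with constants $c,C>0$ that depend only on the parameters declared fixed.

**Theorem 1 (truncation).** *Fix $m$, $D_0$ and $\eta>0$. Let $\mathcal E_k$ be the supremum over data laws of the least loss of a degree-$k$ model. The following hold uniformly in $k\ge0$ and $D\le D_0$.*

*(a) If $\kappa_{k+1}\le N^{-\eta}$, then $\mathcal E_k\le\exp(-c(\log N)^{1/6})$.*

*(b) If $\kappa_{k+1}\ge N^{\eta}$, then $\mathcal E_k=\kappa_{k+1}N^{o(1)}$. The lower bound holds even for $O(m)$-invariant data laws.*

**Theorem 2 (shortest message).** *Fix $m$, $D_0$ and $0<\epsilon<1/2$, and let $N^{-1/2+\epsilon}\le D\le D_0$.*

*(a) There is a data-independent message of at most $(1+\epsilon)\mathcal I$ bits, consisting of rounded pooled Hermite moments, for which every data law has a readout with $\mathcal E\le\exp(-c(\log N)^{1/6})$.*

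*(b) There is a data law for which every model with at most $(1-\epsilon)\mathcal I$ bits has $\mathcal E\ge N^c$.*

**Theorem 3 (training clouds).** *Fix $m$, $D>0$ and $0<\epsilon<1/2$. A learner receives $n$ independent clean clouds and returns a score model of any form.*

*(a) If $n\ge2^{(1+\epsilon)\mathcal I}$, some learner has expected loss tending to zero, uniformly over data laws.*

*(b) If $n\le2^{(1-\epsilon)\mathcal I}$, every learner has expected loss at least $c$ for some data law.*

**Theorem 4 (low noise).** *Fix $m$ and $A\ge1$, and let $1\le D\le N^A$.*

*(a) There is a data-independent map $\varphi$ with at most $CD^m(\log N)^{2m}$ components such that, with $W=\sum_j\varphi(z_j)$, every data law has a readout with $\mathcal E\le N^{-2}$. This message can be encoded in $\min\{N,D^m\}(\log N)^C$ bits.*

*(b) If $D\ge C\sqrt{\log N}$, there is a data law for which every model with at most $c\min\{N/(\log N)^2,\;D^m/(\log N)^{m/2}\}$ bits has $\mathcal E\ge cN$.*

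### 2.3 Consequences of the power counting

First, the moments enter one degree at a time. Degree $j$ becomes necessary near $\sigma=RN^{1/(2j)}$. At fixed noise, $\log\kappa_j=\log N-j\log j+O(j)$, so the threshold degree is asymptotic to $\log N/\log\log N$, whatever the value of $R/\sigma$. The sum in (2.4) becomes a Riemann sum for $\int_0^1x^{m-1}(1-x)\,dx$, which gives

$$\mathcal I\sim\frac{\log_2N}{2\,(m+1)!}\left(\frac{\log N}{\log\log N}\right)^m .\tag{2.5}$$

Second, a degree that satisfies Theorem 1(a) at one noise level satisfies it at all higher ones. By (2.2), one pooling of these moments suffices to sample $p_\sigma$ with vanishing KL divergence. For $O(m)$-invariant data the optimal readout is a conditional expectation, and is automatically $O(m)$-equivariant.

Third, the thirteen-operator drift of Ref. [1] is a degree-three model. For bounded $D$ and $\sigma\le RN^{1/8-\eta}$, its worst-case loss on $S_N\times O(m)$-invariant data is at least $N^{1-o(1)}D^8$. No choice of coefficients, and no nonlinear readout of the same moments, removes this error.

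| Noise level | Features | Bits |
|---|---|---|
| $\sigma=RN^\gamma$, $0<\gamma<\frac12$, $\frac1{2\gamma}\notin\mathbb Z$ | moments up to degree $\lfloor\frac1{2\gamma}\rfloor$ | $\sim\sum_{1\le j<1/(2\gamma)}\binom{j+m-1}{m-1}(\frac12-j\gamma)\log_2N$ |
| $\sigma/R$ fixed | moments up to degree $\sim\frac{\log N}{\log\log N}$ | Eq. (2.5) |
| $\sigma=RN^{-\gamma}$, $\gamma>0$ | local moments | $N^{\min(1,m\gamma)}$ up to logarithms |

**Table 1:** The global context needed for vanishing worst-case loss. Pooling stops saving a power of $N$ when the noise reaches the interparticle spacing $RN^{-1/m}$.

## 3 Polynomial structure of the noised cloud

Given its empirical measure, a noised cloud has a density that is a product of one-point mixtures times a normalized permanent. We derive polynomial approximations for both factors.

From now on $\sigma=1$ and $\ell=\log N$. In Sections 3–5, $D\le D_0$ with $D_0\ge1$, and a *measure* is a probability measure on the ball of radius $D$. Single points are denoted by $y$ and clouds by $z$. For a vector field $v$ on $\mathbb R^m$ we write $v(z)=(v(z_1),\dots,v(z_N))$. The symbol $|\cdot|$ is the Euclidean norm on vectors and tensors.

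### 3.1 Gaussian mixtures

Let $\phi$ be the standard Gaussian density on $\mathbb R^m$, and set

$$e_x(y)=e^{x\cdot y-|x|^2/2},\qquad Q_\mu=\int e_x\,\mu(dx),\qquad f_\mu=\phi\,Q_\mu,\qquad b_\mu=\nabla\log Q_\mu .$$

Thus $f_\mu$ is the density of a noised point from $\mu$, and $b_\mu$ is its denoiser. We have $|b_\mu|\le D$ and $|\log Q_\mu(y)|\le D|y|+D^2/2$. For complex $u$ with $|u|\le1/(4D_0)$, the ratio $Q_\mu(y+u)/Q_\mu(y)$ is an average of $e^{u\cdot x}$ and lies within $1/2$ of one. Cauchy's estimates give, for $j\ge1$,

$$|\nabla^jQ_\mu^{-1}|\le C^jj!\,Q_\mu^{-1},\qquad|\nabla^j\log Q_\mu|\le C^jj!\,.\tag{3.1}$$

We write $\|\cdot\|_\phi$ and $\|\cdot\|_\mu$ for the norms of $L^2(\phi)$ and $L^2(f_\mu)$. Let $h_\alpha$ be the orthonormal Hermite polynomials. Then

$$\int h_\alpha f_\mu=\frac1{\sqrt{\alpha!}}\int x^\alpha\,\mu(dx),\tag{3.2}$$

so the degree-$j$ Hermite component of $Q_\mu$ has $L^2(\phi)$ norm at most $\sqrt{\kappa_j/N}$.

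Let $\mathcal P_j$ denote the polynomials of degree at most $j$. Hypercontractivity [21] states that $\|P\|_{L^p(\phi)}\le(p-1)^{j/2}\|P\|_\phi$ for $P\in\mathcal P_j$ and $p\ge2$. Combine it with Hölder's inequality and $\|P\|_\phi^2\le\|P\|_{L^2(\phi Q_\mu)}\|P\|_{L^2(\phi/Q_\mu)}$. This shows that

$$\|P\|_\phi,\quad\|P\|_\mu,\quad\|P\|_{L^2(\phi/Q_\mu)},\quad\|P\|_{L^4(f_\mu)}\quad\text{agree up to factors }C^{j+1}.\tag{3.3}$$

Call a degree *moderate* if it is $O(\ell/\log\ell)$. Every $j$ with $\kappa_j\ge N^{-30}$ is moderate. For moderate $j$ we have $(C\log\ell)^j=N^{o(1)}$ and $\dim\mathcal P_j\le\ell^m$.

A noised point leaves the ball $\mathcal B=\{|y|\le5\sqrt\ell\}$ with probability at most $N^{-12}$, and $Q_\mu^{\pm1}\le N^{o(1)}$ on $\mathcal B$. Define

$$\|g\|_*=\|g\|_{L^4(\phi)}+\|\nabla g\|_{L^4(\phi)}+\sup_{\mathcal B}\,(|g|+|\nabla g|).$$

Let $Q_\mu^{>n}$ be the part of $Q_\mu$ of Hermite degree above $n$. For all $j$, all $P\in\mathcal P_j$ and moderate $n$,

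$$\|P\|_*\le N^{o(1)}(\log\ell)^j\|P\|_\phi,\qquad\|Q_\mu^{>n}\|_*\le N^{o(1)}\sqrt{\kappa_{n+1}/N}.\tag{3.4}$$

The first bound follows from hypercontractivity and Mehler's formula $\sum_\alpha t^{|\alpha|}h_\alpha(y)^2=(1-t^2)^{-m/2}e^{t|y|^2/(1+t)}$ at $t=1/\log\ell$. For the second, sum the first over $j>n$. Use $j!\ge(n+1)!\,(j-n-1)!$ and $\sum_ia^i/\sqrt{i!}\le\sqrt2\,e^{a^2}$ with $a=D\log\ell$.

### 3.2 The degree as a number operator

Let $w=\phi e^U$ with $U$ smooth and $|\nabla U|\le D_0$. Both $f_\mu$ and $\phi/Q_\mu$ have this form. In $L^2(w)$, let $\Pi_n$ be the projection onto $\mathcal P_n$, and set $E_n=\Pi_n-\Pi_{n-1}$ and $\mathcal N=\sum_nnE_n$.

For the Gaussian weight, $\|\nabla g\|=\|\mathcal N^{1/2}g\|$. The next lemma shows that this relation survives to leading order with constant one, which is what makes our threshold sharp. Its starting point is the one-dimensional argument of Ref. [17].

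**Lemma 5.** *For $n\ge1$, $P\in\mathcal P_n$ and smooth $g$ with $g,\nabla g\in L^2(w)$,*

$$\|\nabla P\|\le(\sqrt n+Cn^{1/4})\|P\|,\qquad\|(1-\Pi_{n-1})\nabla g\|\ge(\sqrt n-Cn^{1/4})\|(1-\Pi_n)g\| .$$

*Proof.* Integration by parts gives $\langle\partial_jP,P'\rangle+\langle P,\partial_jP'\rangle=\langle(y_j-\partial_jU)P,P'\rangle$. The second term vanishes if $P=E_nP$ and $P'\in\mathcal P_{n-1}$. Also $\Pi_{n-2}\,yE_n=0$. Hence, on polynomials,

$$\nabla=a-\beta,\qquad a=\sum_nE_{n-1}\,y\,E_n,\qquad\beta=\sum_n\Pi_{n-1}(\nabla U)E_n .$$

For $P=E_nP$, Euler's identity gives $n\|P\|^2=\langle\nabla P,yP\rangle=\|aP\|^2-\langle\beta P,aP\rangle$. Therefore $\|aP\|$ differs from $\sqrt n\|P\|$ by at most $D_0\|P\|$. The vectors $aE_ng$ are mutually orthogonal, so

$$\big|\,\|ag\|-\|\mathcal N^{1/2}g\|\,\big|\le D_0\|g\| .$$

The operator $\beta$ consists of the blocks $E_p(\nabla U)E_q$ with $p<q$. For $q<2^r$, sort the pairs $(p,q)$ by the highest binary digit in which they differ. Each of the $r$ classes is a direct sum of compressions of $\nabla U$ and has norm at most $D_0$. Splitting $g$ into dyadic ranges of degrees and using Cauchy–Schwarz gives $\|\beta g\|\le C\|\mathcal N^{1/4}g\|$. The first inequality follows.

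For a polynomial $g$, put $g'=(1-\Pi_n)g$. Then $(1-\Pi_{n-1})\nabla g=ag'-(1-\Pi_{n-1})\beta g'$, which has norm at least $(1-Cn^{-1/4})\|\mathcal N^{1/2}g'\|$. This proves the second inequality for polynomials. They are dense in the weighted Sobolev space because $w$ has Gaussian tails. ∎

**Lemma 6.** *Work in $L^2(f_\mu)$ and fix $\epsilon>0$. For $P\in\mathcal P_n$, $k\ge(1+\epsilon)n$ and $|x|\le D$,*

$$\|(1-\Pi_k)(P/Q_\mu)\|_\mu\le Ce^{-c\sqrt n}\,\|P/Q_\mu\|_\mu,\qquad\|(1-\Pi_n)(e_x/Q_\mu)\|_\mu\le Ce^{-c\sqrt n}.$$

*Proof.* We may assume that $n$ is large and $k=\lceil(1+\epsilon)n\rceil$. Applying the second inequality of Lemma 5 a total of $r$ times gives

$$\|(1-\Pi_k)g\|_\mu\le(\sqrt{k-r}-Ck^{1/4})^{-r}\,\|\nabla^rg\|_\mu .$$

Now use the Leibniz rule, (3.1), and the first inequality of Lemma 5 for the weight $\phi/Q_\mu$:

$$\|\nabla^r(P/Q_\mu)\|_\mu\le\sum_j\binom rj(Cr)^j\|\nabla^{r-j}P\|_{L^2(\phi/Q_\mu)}\le(\sqrt n+Cn^{1/4}+Cr)^r\,\|P/Q_\mu\|_\mu .\tag{3.5}$$

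Take $r=\lfloor c'\sqrt n\rfloor$ with $c'$ small in terms of $\epsilon$. The ratio of the two bases is then at most $1-c$. The second claim follows in the same way from $\|\nabla^r(e_x/Q_\mu)\|_\mu\le C(Cr)^r$. ∎

### 3.3 The permanent

Let $\mu$ be the empirical measure of $x_1,\dots,x_N$, and let $p_\mu$ be the density of the noised cloud in random order. Put $L=p_\mu/f_\mu^{\otimes N}$. An exchangeable cloud is uniformly ordered given its empirical measure, so

$$\mathbb E[X|Z,\mu]=b_\mu(Z)+\nabla\log L(Z).\tag{3.6}$$

**Lemma 7.** *Let $\hat L$ be the projection of $L$, in $L^2(f_\mu^{\otimes N})$, onto the polynomials of total degree at most $n$. In that space $\|L\|+\|\nabla L\|\le C$, and*

$$\|L-\hat L\|+\|\nabla L-\nabla\hat L\|\le C\sqrt D\,e^{-c\sqrt n},\qquad\int|\nabla\log L|^4\,p_\mu\le C .$$

*Proof.* Put $\psi_a=e_{x_a}/Q_\mu-1$. Then $\sum_a\psi_a=0$, $\int\psi_af_\mu=0$, $\|\psi_a\|_\mu\le CD$, and

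$$L=\frac1{N!}\sum_\pi\prod_i\big(1+\psi_{\pi(i)}(z_i)\big).$$

Let $\mathsf T=e^{\theta\sqrt{\mathcal N}}$ and $\Gamma_{ab}=\langle\mathsf T\psi_a,\mathsf T\psi_b\rangle_\mu/N$.

*Spectral gap.* Let $J$ be a uniform index and $Y$ the point $x_J$ plus noise. At $\theta=0$ we have $v^\top\Gamma v=N\operatorname{Var}(\mathbb E[v_J|Y])$. The event $|Y|\le1$ has probability at least $c$, and on it every index has posterior probability at least $c/N$. Thus $\mathbb E\operatorname{Var}(v_J|Y)\ge c\operatorname{Var}(v_J)$, which gives $\|\Gamma\|_{\rm op}\le1-c$.

For small $\theta$, Lemma 6 gives $\|(\mathsf T-1)\psi_a\|_\mu\le C\theta$ and $\|\mathsf T^2\psi_a\|_\mu\le C$. The first bound changes $\|\Gamma\|_{\rm op}^{1/2}$ by at most $C\theta$. We can therefore fix $\theta>0$ so that

$$\|\Gamma\|_{\rm op}\le1-c,\qquad\operatorname{tr}\Gamma\le\max_a\|\psi_a\|_\mu\|\mathsf T^2\psi_a\|_\mu\le CD .$$

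*Permanent bound.* This step follows Ref. [9], with $\mathsf T$ inserted. Let $\gamma$ be a circular complex Gaussian vector with covariance $\mathbf 1\mathbf 1^\top+N\Gamma$. Wick's theorem and the AM–GM inequality give

$$\|\mathsf T^{\otimes N}L\|^2=\frac{\operatorname{per}(\mathbf 1\mathbf 1^\top+N\Gamma)}{N!}=\frac{\mathbb E\prod_a|\gamma_a|^2}{N!}\le\frac{\mathbb E\,(|\gamma|^2/N)^N}{N!}.$$

Since $\Gamma\mathbf 1=0$, the right side is the complete homogeneous symmetric polynomial of degree $N$ in $1$ and the eigenvalues of $\Gamma$. It is at most $\det(1-\Gamma)^{-1}\le1+CD$. Put $\mathcal N_{\rm tot}=\sum_i\mathcal N_i$. From $\sum_i\sqrt{n_i}\ge\sqrt{\sum_in_i}$ we obtain

$$\big\|e^{\theta\sqrt{\mathcal N_{\rm tot}}}(L-1)\big\|^2\le CD .\tag{3.7}$$

*Derivatives.* In one variable, Lemma 5 and Cauchy–Schwarz over degrees give $\|\nabla^jg\|_\mu^2\le C\langle g,\mathcal N^{3j}g\rangle_\mu$ for $1\le j\le4$. Such inequalities multiply across different points. For functions of the cloud, $\|\nabla^jg\|^2\le C\langle g,\mathcal N_{\rm tot}^{3j}g\rangle$ follows. With (3.7), this proves the approximation bound and $\|\nabla^jL\|\le C$ for $j\le4$.

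*Fourth moment.* Fix $z$ and a unit vector $u\in\mathbb R^{Nm}$, and put $V=u\cdot(X-b_\mu(z))$. Conditionally on $\mu$ and $Z=z$,

$$\mathbb E\,e^{tV}=\frac{L(z+tu)}{L(z)}\,e^{r(t)},\qquad r(t)=\sum_i\Big[\log\frac{Q_\mu(z_i+tu_i)}{Q_\mu(z_i)}-t\,u_i\cdot b_\mu(z_i)\Big].$$

Here $r(0)=r'(0)=0$, and (3.1) gives $|r^{(j)}(0)|\le C\sum_i|u_i|^j\le C$ for $2\le j\le4$. Choose $u$ parallel to $\nabla\log L(z)$. By (3.6) and Jensen's inequality,

$$|\nabla\log L|^4\le\mathbb EV^4\le\frac CL\sum_{j=0}^4|\nabla^jL| .$$

Integrating against $Lf_\mu^{\otimes N}$ finishes the proof. ∎

## 4 Pooled moments as a sufficient message

We now prove Theorems 1(a), 2(a) and 3(a). The moments first confine the empirical measure to a small neighborhood. Inside it, they determine the posterior and the correction $\nabla\log L$.

We may assume $\eta<1/10$. Since $\log\kappa_j$ is concave in $j$ and $\kappa_0=N$, it suffices to treat

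$$k=\max\{j:\kappa_j>N^{-\eta}\},\qquad\text{and we set}\quad k_0=\max\{j:\kappa_j>N^{-\eta/2}\}.$$

Throughout, $\delta=\exp(-c_0\ell^{1/6})$ for a sufficiently small constant $c_0>0$.

### 4.1 Likelihood ratios

For measures $\mu,\nu$ define

$$\lambda=\tfrac12(\mu+\nu),\qquad q=\frac{Q_\mu-Q_\nu}{Q_\lambda},\qquad\Delta(\mu,\nu)=\|q\|_\lambda .$$

Then $Q_\mu/Q_\nu=(2+q)/(2-q)$. The quantity $\Delta$ is within a constant factor of the Hellinger distance between $f_\mu$ and $f_\nu$.

**Lemma 8.** *Put $\rho=\Delta(\mu,\nu)+N^{-1/2}$. With projections taken in $L^2(f_\lambda)$,*

$$\|(1-\Pi_k)q\|_\lambda\le\delta\rho,\qquad\|\nabla q\|_\lambda\le\ell\rho,\qquad\sup_{\mathcal B}\big(|q|+|\nabla q|+|\Pi_kq|\big)\le N^{o(1)}\rho .$$

*Proof.* Let $P$ be the part of $Q_\mu-Q_\nu$ of Hermite degree at most $k_0$. By (3.4), the remainder contributes at most $N^{-1/2-\eta/5}$ to each quantity, and $\|P/Q_\lambda\|_\lambda\le\rho$. The last two bounds now follow from (3.3)–(3.5). For the first we distinguish two cases.

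If $D\le\exp(-\ell^{2/3})$, then $k_0\le\ell^{1/3}$. Hölder's inequality and (3.3) give $\|P/Q_\lambda-P\|_\lambda\le DC^{k_0+1}\rho\le\delta\rho/2$.

Otherwise put $G(j)=\log(j!/D^{2j})=\ell-\log\kappa_j$. From $\ell\le G(k_0+1)\le3\ell^{2/3}(k_0+1)$ we get $k_0\ge\ell^{1/3}/4$. For $j\le2k_0$,

$$G(j)-G(j-1)\le\log\frac{2k_0}{D^2}\le\frac{G(k_0)}{k_0}+\log(2e)\le\frac{2\ell}{k_0}.$$

Since $G(k+1)-G(k_0)\ge\eta\ell/2$, it follows that $k\ge(1+\eta/5)k_0$. Lemma 6 applies. ∎

### 4.2 The message

For $1\le|\alpha|\le k$ let $H_\alpha=\frac1N\sum_ih_\alpha(z_i)$. Clip $H_\alpha$ to absolute value at most $N^{-1/2}(\sqrt{\kappa_{|\alpha|}}+N^\eta)$, and round it to a multiple of $N^{-1/2-\eta}$. The message $W$ is the list of the resulting numbers $\tilde H_\alpha$. It is a function of the moments up to degree $k$.

For $P=\sum_\alpha P_\alpha h_\alpha\in\mathcal P_k$, write $[P]=P_0+\sum_{\alpha\ne0}P_\alpha\tilde H_\alpha$. If no clipping occurs,

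$$\Big|[P]-\frac1N\sum_iP(z_i)\Big|\le N^{-1/2-\eta+o(1)}\|P\|_\phi .\tag{4.1}$$

Call a measure $\mu$ *compatible* with $W$ if

$$\Big|[P]-\int Pf_\mu\Big|\le\ell^{m+1}N^{-1/2}\|P\|_\mu\qquad\text{for all }P\in\mathcal P_k .$$

For two compatible measures, the choice $P=\Pi_kq$ gives $\|\Pi_kq\|_\lambda\le2\ell^{m+1}N^{-1/2}$. By Lemma 8,

$$\Delta(\mu,\nu)\le3\ell^{m+1}N^{-1/2}.\tag{4.2}$$

**Lemma 9.** *There are data-independent functions $\Lambda_{\mu\nu}(W)$ with the following property. Call $z$ typical if $z\in\mathcal B^N$, no clipping occurs, some measure is compatible, and all compatible $\mu,\nu$ satisfy*

$$\Big|\sum_i\log\frac{Q_\mu}{Q_\nu}(z_i)-\Lambda_{\mu\nu}(W)\Big|\le\ell^C\delta,\qquad|b_\mu(z)-b_\nu(z)|^2\le\ell^C .\tag{4.3}$$

*For every clean cloud, with probability at least $1-N^{-5}$, the noised cloud is typical and the empirical measure $\mu_0$ of the clean cloud is compatible.*

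*Proof.* Choose a moderate $n$ with $\kappa_{n+1}\le N^{-30}$. Group the measures by their Hermite coefficients up to degree $n$, rounded to multiples of $N^{-15}$, and pick one representative per group. This gives a set $\mathcal M$ with $\log|\mathcal M|\le C\ell^{m+1}$.

By (3.4), replacing a measure by its representative changes $\log Q$ and $b$ on $\mathcal B$ by at most $N^{-9}$. It moves the measure by at most $N^{-9}$ in $\Delta$. For $\mu,\nu\in\mathcal M$ define $\Lambda_{\mu\nu}=N[\Pi_kq]$, and extend this to all measures through their representatives.

Given the clean cloud, the $Z_i$ are independent and their densities average to $f_{\mu_0}$. Suppose $\sup_{\mathcal B}|g|\le M$ and $N\int_{\mathcal B}g^2f_{\mu_0}\le v$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$\Big|\sum_i(g1_{\mathcal B})(Z_i)-N\int_{\mathcal B}gf_{\mu_0}\Big|\le C(\sqrt{vu}+Mu).\tag{4.4}$$

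We work on the event $Z\in\mathcal B^N$. Apply (4.4) to an orthonormal basis of $\mathcal P_k$ in $L^2(f_{\mu_0})$, with $v=N$, $M=N^{o(1)}$ and $u=10\ell$. The integrals over the complement of $\mathcal B$ are at most $N^{-6}$. Hence

$$\Big|\frac1N\sum_iP(Z_i)-\int Pf_{\mu_0}\Big|\le C\ell^{(m+1)/2}N^{-1/2}\|P\|_{\mu_0}\qquad\text{for all }P\in\mathcal P_k .$$

By (3.2) and (3.3) no clipping occurs, and by (4.1) the measure $\mu_0$ is compatible.

By (4.2), it remains to prove (4.3) for all $\mu,\nu\in\mathcal M$ within distance $\ell^{m+2}N^{-1/2}$ of $\mu_0$. For such a pair, Lemma 8 shows that $q$ and $f_{\mu_0}/f_\lambda-1$ are at most $N^{-1/2+o(1)}$ in absolute value on $\mathcal B$. In particular, $\int_{\mathcal B}(f_{\mu_0}-f_\lambda)^2/f_\lambda\le\ell^C/N$.

The residual $g=(1-\Pi_k)q$ has mean zero under $f_\lambda$ and satisfies $\|g\|_\lambda\le\ell^C\delta N^{-1/2}$. Cauchy–Schwarz gives $N|\int_{\mathcal B}gf_{\mu_0}|\le\ell^C\delta$. Apply (4.4) with $v=\ell^C\delta^2$, $M=N^{-1/2+o(1)}$ and $u=\ell^{m+2}$. This value of $u$ permits a union bound over all pairs, and we obtain $|\sum_ig(Z_i)|\le\ell^C\delta$.

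Now $\log(Q_\mu/Q_\nu)=q+O(|q|^3)$ on $\mathcal B$, and the cubic terms sum to at most $N^{-1/2+o(1)}$. By (4.1), $\sum_i\Pi_kq(Z_i)$ differs from $\Lambda_{\mu\nu}$ by at most $N^{-\eta+o(1)}$. This proves the first part of (4.3).

For the second part, $|b_\mu-b_\nu|\le2|\nabla q|$ on $\mathcal B$. Apply (4.4) to $g=|\nabla q|^2$, for which $N\int_{\mathcal B}gf_{\mu_0}\le\ell^C$ and $M,v\le N^{-1+o(1)}$. ∎

### 4.3 The correction from the permanent

Fix an empirical measure $\mu$ and let $n=\lfloor\min(k/2,\ell^{1/3})\rfloor$. In both cases of the proof of Lemma 8, Lemma 7 gives

$$\|L-\hat L\|+\|\nabla L-\nabla\hat L\|\le\delta .\tag{4.5}$$

We show that the rounded message determines $\hat L$ and its gradient accurately. Let $u_1,u_2,\dots$ be the nonconstant orthonormal polynomials of $f_\mu$ of degree at most $n$. By symmetry, $\hat L$ is a linear combination of sums

$$\frac1{r!}\sum_{i_1,\dots,i_r\text{ distinct}}u_{l_1}(z_{i_1})\cdots u_{l_r}(z_{i_r})$$

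of total degree at most $n$. Parseval's identity bounds the coefficients by $C\binom Nr^{-1/2}$. Inclusion–exclusion over coinciding indices turns each sum over distinct indices into at most $r!$ signed products of single sums. Hence

$$\hat L(z)=\Phi(Y),\qquad Y_I=N^{-|I|/2}\sum_iu_I(z_i),\qquad u_I=\prod_{l\in I}u_l .$$

Here $I$ runs over nonempty multisets with $\deg u_I\le n$. The polynomial $\Phi$ has degree at most $n$, and its coefficients have absolute sum at most $\ell^{Cn}$.

Define, from $\mu$ and $W$ alone,

$$\tilde Y_I=N^{1-|I|/2}[u_I],\qquad\tilde L=\Phi(\tilde Y),\qquad V(y)=\sum_I\partial_I\Phi(\tilde Y)\,N^{-|I|/2}\,\nabla u_I(y).$$

Suppose $\mu$ is compatible. Then $|\tilde Y_I|\le\ell^{m+1}$ for $|I|=1$. For $|I|\ge2$, Hölder's inequality and hypercontractivity give $|\tilde Y_I|\le2\|u_I\|_\mu\le\ell^{Cn}$. Thus $\Phi$ and its first two derivatives are at most $\ell^{Cn^2}=N^{o(1)}$ near $\tilde Y$, and $\|V\|_\phi\le N^{-1/2+o(1)}$.

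Call $(\mu,z)$ *good* if $z$ is typical and $\mu$ is compatible. For a good pair, (4.1) gives $|Y_I-\tilde Y_I|\le N^{-\eta+o(1)}$. Using also (3.4) and $|V|^2\in\mathcal P_k$, we obtain

$$|\tilde L-\hat L(z)|+|V(z)-\nabla\hat L(z)|\le N^{-\eta/2},\qquad|V(z)|^2=N\big[|V|^2\big]+o(1).\tag{4.6}$$

Put $\tau=\delta^{1/10}$. Define $v_\mu=V/\tilde L$ if $\tilde L\ge\tau$ and $N[|V|^2]\le\tau^{-2}$, and $v_\mu=0$ otherwise. For good pairs, $|v_\mu(z)|\le2\tau^{-2}$. We claim that

$$\int|\nabla\log L-v_\mu(z)|^2\,1_{\rm good}\;p_\mu(z)\,dz\le C\sqrt\tau .\tag{4.7}$$

Let $\Omega$ be the event $|L-\hat L|+|\nabla L-\nabla\hat L|\le\sqrt\delta$. By (4.5) and $\|L\|\le C$, its complement has $p_\mu$-probability at most $C\sqrt\delta$. By the fourth-moment bound of Lemma 7, the complement contributes at most $C(\delta^{1/4}+\sqrt\delta\,\tau^{-4})$.

On $\Omega$, if the two conditions defining $v_\mu$ hold, (4.6) bounds the integrand by $C\delta\tau^{-6}$. If one of them fails, then $L<2\tau$ or $|\nabla L|>1/(2\tau)$. These events have $p_\mu$-probability at most $C\tau$, since $\int L|\nabla L|f_\mu^{\otimes N}\le C$. They contribute at most $C\sqrt\tau$, again by the fourth-moment bound. This proves (4.7).

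### 4.4 The readout

Let $\mathsf P$ be the law of the empirical measure of the data, and $\mathsf P_Z$ its posterior. For each value of $W$ choose a compatible measure $\nu=\nu(W)$, and set the denoiser to zero if there is none. Define

$$G_\mu(W)=1_{\{\mu\text{ compatible}\}}\max(\tilde L,0)\,e^{\Lambda_{\mu\nu}(W)},\qquad\tilde{\mathsf P}_W(d\mu)\propto G_\mu(W)\,\mathsf P(d\mu),$$

with $\tilde{\mathsf P}_W=0$ if the normalization vanishes.

For good pairs, (4.3) gives $G_\mu f_\nu^{\otimes N}=(1+O(\ell^C\delta))\max(\tilde L,0)\,f_\mu^{\otimes N}$. Together with (4.5), (4.6) and Lemma 9, this yields

$$\int\big|p_\mu(z)-1_{\rm typical}(z)\,G_\mu(W)\,f_\nu^{\otimes N}(z)\big|\,dz\le\ell^C\delta$$

for every $\mu$. The factor $f_\nu^{\otimes N}(z)$ does not depend on $\mu$ and cancels in Bayes' rule. Integrating over $\mathsf P$ and normalizing, which at most doubles the error, gives

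$$\mathbb E\big[1_{\rm typical}\,\|\mathsf P_Z-\tilde{\mathsf P}_W\|_1\big]\le\ell^C\delta .\tag{4.8}$$

Let $t_\mu=b_\mu-b_\nu+v_\mu$ for compatible $\mu$, and $t_\mu=0$ otherwise. Our denoiser is

$$\hat b(y,W)=b_\nu(y)+\int t_\mu(y)\,\tilde{\mathsf P}_W(d\mu),\tag{4.9}$$

followed by projection onto the ball of radius $D$. The projection can only reduce the loss, and the readout is $F=\hat b-y$. Before projection, for typical $Z$,

$$\mathbb E[X|Z]-\hat b=\int\big(\mathbb E[X|Z,\mu]-b_\nu(Z)-t_\mu(Z)\big)\,\mathsf P_Z(d\mu)+\int t_\mu(Z)\,(\mathsf P_Z-\tilde{\mathsf P}_W)(d\mu).$$

By (3.6), (4.7) and Lemma 9, the first term has mean square at most $C\sqrt\tau+CN^{-4}$. In the second, $|t_\mu(Z)|^2\le\ell^C+8\tau^{-4}$, so (4.8) bounds its mean square by $\ell^C\delta\tau^{-4}$. Atypical clouds contribute at most $CN^{-4}$. The loss is thus at most $\exp(-c\ell^{1/6})$, which proves **Theorem 1(a)**.

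#### Counting the bits

Let $K=\binom{k+m}m-1$. Each $\tilde H_\alpha$ takes at most $\frac12\log_2^+\kappa_{|\alpha|}+2\eta\log_2N+3$ bits, so $W$ takes at most $\mathcal I+3\eta K\log_2N$ bits. Under the hypothesis of Theorem 2,

$$K\ell\le C\,\mathcal I,\qquad\text{with }C\text{ independent of }\eta .\tag{4.10}$$

Indeed, for $k\ge2$, concavity gives $\log\kappa_j\ge\ell/4$ for all $j\le k/2$, and these degrees contain at least $cK$ nonzero multi-indices. For $k=1$ we use $\kappa_1\ge N^{2\epsilon}$. Choosing $\eta$ small proves **Theorem 2(a)**.

#### Learning the readout

The denoiser (4.9) is $C$-Lipschitz in $y\in\mathcal B$, by (3.1), (3.4) and the bound on $\|V\|_\phi$. Take a message of $(1+\epsilon/2)\mathcal I$ bits. Partition the values of $(Z_1,W)$ according to $W$ and to a grid of side $1/N$ on $\mathcal B$, with one extra cell for the complement of $\mathcal B$. There are at most $M=2^{(1+\epsilon/2)\mathcal I}N^{m+1}$ cells. The best denoiser that is constant on cells has total loss $o(1)$.

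Add noise to each training cloud, and estimate $\mathbb E[X_1|\text{cell}]$ by the empirical mean in the cell, or by zero if it is empty. A cell of probability $p$ contributes at most $p\cdot CD^2/(np)$ to the expected estimation error per point. The total is at most $CNM/n$. This tends to zero because $\mathcal I/\ell\to\infty$ at fixed $D$, which proves **Theorem 3(a)**.

## 5 Lower bounds from hidden moments

The hard data laws draw a measure at random and then sample the points independently from it. We first show that the true score behaves as if it knew this measure. We then hide the measure from the model.

### 5.1 Knowing the measure

Let $\mu$ be a random measure. Suppose that it is the empirical measure of the cloud, or that the points are independent samples from it. In either case, given $\mu$, each $H_\alpha$ of moderate degree has mean $\int h_\alpha f_\mu$ and variance at most $N^{-1+o(1)}$.

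For moderate $k$, let $\hat\mu$ minimize $\sum_{|\alpha|\le k}(H_\alpha-\int h_\alpha f_{\hat\mu})^2$. By (3.4), $\mathbb E\|Q_\mu-Q_{\hat\mu}\|_*^2\le N^{-1+o(1)}(1+\kappa_{k+1})$. Since $|b_\mu-b_{\hat\mu}|\le N^{o(1)}\|Q_\mu-Q_{\hat\mu}\|_*$ on $\mathcal B$,

$$\mathbb E|b_\mu(Z)-b_{\hat\mu}(Z)|^2\le N^{o(1)}(1+\kappa_{k+1}).\tag{5.1}$$

Together with (3.6), Lemma 7 and Jensen's inequality, this proves the **upper bound in Theorem 1(b)**.

For conditionally independent points, $\mathbb E[X|Z]=\mathbb E[b_\mu(Z)|Z]$ is the best approximation of $b_\mu(Z)$ by a function of $Z$. Taking $\kappa_{k+1}\le1$ in (5.1) gives

$$\mathbb E\big|\mathbb E[X|Z]-b_\mu(Z)\big|^2\le N^{o(1)}.\tag{5.2}$$

This is a weak form of the empirical Bayes bounds [11, 12].

Different moments force different denoisers:

$$\Big|\int h_\alpha(f_\mu-f_\nu)\Big|\le C^{|\alpha|+1}\,\|b_\mu-b_\nu\|_\phi .\tag{5.3}$$

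To see this, let $g=\log(Q_\mu/Q_\nu)$ and $\bar g=\int g\,\phi=O(1)$. Pointwise, $|Q_\mu-e^{\bar g}Q_\nu|\le(Q_\mu+e^{\bar g}Q_\nu)|g-\bar g|$. Integrate against $|h_\alpha|\phi$, and use Hölder's inequality, hypercontractivity and the Gaussian Poincaré inequality. This bounds $|\int h_\alpha(f_\mu-e^{\bar g}f_\nu)|$ by the right side of (5.3). The case $\alpha=0$ bounds $|e^{\bar g}-1|$, and (5.3) follows.

We also need a two-point inequality. Let the points be sampled from $\mu_+$ or $\mu_-$ according to a fair sign, where $Q_{\mu_\pm}\ge1/4$. Suppose that $\hat b_i$ depends on $Z_i$ and on a statistic of the other points whose two laws are within total variation $t$. From $|a-u|^2+|a-v|^2\ge|u-v|^2/2$ we get

$$\mathbb E|\hat b-b_{\mu_\pm}(Z)|^2\ge\frac{N(1-t)}{16}\,\|b_{\mu_+}-b_{\mu_-}\|_\phi^2 .\tag{5.4}$$

#### The family of measures

Let $\omega$ be the product arcsine law on $[-r,r]^m$ with $r=D/\sqrt m$, and let $T_\alpha$ be the product Chebyshev polynomials. For $\sum_\alpha|\theta_\alpha|\le1$, put

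$$\mu_\theta=\frac12\delta_0+\frac12\Big(1+\sum_{\alpha\ne0}\theta_\alpha T_\alpha(x/r)\Big)\omega ,$$

where $\delta_0$ is the point mass at the origin. Then $Q_{\mu_\theta}\ge1/2$. The integral $\int x^\beta T_\alpha(x/r)\,d\omega$ vanishes unless $\beta\ge\alpha$ componentwise, and equals $(r/2)^{|\alpha|}$ for $\beta=\alpha$. If $\alpha$ has least degree among the indices where $\theta$ and $\theta'$ differ, (3.2) gives

$$\Big|\int h_\alpha(f_{\mu_\theta}-f_{\mu_{\theta'}})\Big|\ge C^{-|\alpha|}\,|\theta_\alpha-\theta'_\alpha|\,\sqrt{\kappa_{|\alpha|}/N}.\tag{5.5}$$

### 5.2 Too few moments

A degree-$k$ model sees its moments with infinite precision, so we must compare their laws in total variation. Write $\mathbf h=(h_\alpha/\sqrt{|\alpha|})_{1\le|\alpha|\le k}$.

**Lemma 10.** *Let $k$ be moderate, $n\ge N/3$ and $S=n^{-1/2}\sum_{i\le n}\mathbf h(\xi_i)$ with independent standard Gaussians $\xi_i$. The laws of $S$ and $S+v$ are within total variation $\ell^C|v|+N^{-1+o(1)}$.*

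*Proof.* We use the standard Gaussian integration by parts [22]. Let $J$ be the Jacobian of $S$ with respect to $\xi$, and $\Sigma=JJ^\top$. This is an average of $n$ independent matrices with mean $I$. Hypercontractivity gives $\mathbb E|\Sigma-I|^2\le N^{-1+o(1)}$, and $\mathbb E|\nabla^2S|^2\le\ell^C$.

Let $\chi\in[0,1]$ be a smooth function of $|\Sigma-I|^2$ that equals one below $1/8$ and zero above $1/4$. Put $U=\chi J^\top\Sigma^{-1}v$. Then $|U|\le C|v|$ and $|\nabla U|\le C|v|\,|\nabla^2S|$. For smooth $g$ with $|g|\le1$,

$$\big|\mathbb E[\chi\,v\cdot\nabla g(S)]\big|=\big|\mathbb E[g(S)(\xi\cdot U-\operatorname{div}U)]\big|\le\big(\mathbb E|U|^2+\mathbb E|\nabla U|^2\big)^{1/2}\le\ell^C|v| .$$

Apply this to the translates $g(\cdot+tv)$ and integrate over $0\le t\le1$. Removing the cutoff costs at most $2\,\mathbb E(1-\chi)\le N^{-1+o(1)}$. ∎

Assume $\kappa_{k+1}\ge N^\eta$ and fix $0<\zeta<\eta/4$. Let $\mu_\pm$ have the single nonzero parameter $\theta_\alpha=\pm N^{-\zeta}$, at $\alpha=(k+1,0,\dots,0)$. Their moments agree up to degree $k$. By (5.3) and (5.5),

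$$N\|b_{\mu_+}-b_{\mu_-}\|_\phi^2\ge\kappa_{k+1}N^{-2\zeta-o(1)}.$$

Couple samples from $\mu_+$ and $\mu_-$ point by point, using the same noise. With probability $1/2$ both points sit at the origin, and they differ with probability at most $N^{-\zeta}$. The differences $\mathbf h(Z_i^+)-\mathbf h(Z_i^-)$ are independent and centered. By Cauchy–Schwarz and (3.3), each has second moment at most $N^{-\zeta/2+o(1)}$.

Among $N-1$ points, at least $N/3$ sit at the origin, except with exponentially small probability. Condition on which points these are and on all the others, and apply Lemma 10 to the noise of the points at the origin. The shift $v$ has mean square at most $N^{-\zeta/2+o(1)}$. Hence the laws of the moments of $N-1$ points are within total variation $o(1)$.

Given $Z_i$, the moments of the cloud are equivalent to those of the other $N-1$ points. So (5.4) applies to every degree-$k$ model, with $t=o(1)$. By (5.2) and the triangle inequality, its loss is at least $\kappa_{k+1}N^{-2\zeta-o(1)}$.

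To make the data $O(m)$-invariant, apply a Haar-random orthogonal matrix to the whole cloud. The bound (5.4) holds conditionally on this matrix, and (5.2) holds for any random measure. Since $\zeta$ was arbitrary, this completes the proof of **Theorem 1(b)**.

### 5.3 Too few bits

Fix a small $\eta>0$, and let $K$ be the number of indices $\alpha\ne0$ with $\kappa_{|\alpha|}>1$. For these indices, let $\theta_\alpha$ range over the multiples of $N^\eta/\sqrt{\kappa_{|\alpha|}}$ in $[0,1/K]$. Set all other parameters to zero. By (4.10), for small enough $\eta$ the resulting set $\Theta$ satisfies

$$\log_2|\Theta|\ge\mathcal I-K\log_2(KN^\eta)\ge(1-\epsilon/2)\,\mathcal I,$$

and also $\log|\Theta|\le\ell^C$. By (5.5), two distinct members differ by at least $N^{\eta-1/2-o(1)}$ in a Hermite coefficient of moderate degree. By (5.3), their denoisers are that far apart in $L^2(\phi)$.

Draw $\theta$ uniformly from $\Theta$ and sample the points from $\mu_\theta$. Consider a model with $B\le(1-\epsilon)\mathcal I$ bits. It has one denoiser $\hat b_w$ for each value $w$ of the message, and we may assume $|\hat b_w|\le D$.

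For each $w$, at most one $\theta$ satisfies $\|\hat b_w-b_{\mu_\theta}\|_\phi^2\le N^{\eta-1}$. Since $2^B\le|\Theta|/2$, at least half of the $\theta$ have $\|\hat b_w-b_{\mu_\theta}\|_{\mu_\theta}^2\ge N^{\eta-1}/2$ for every $w$. For such $\theta$, Chernoff's inequality and a union bound give

$$\min_w\sum_i|\hat b_w(Z_i)-b_{\mu_\theta}(Z_i)|^2\ge N^\eta/4$$

with probability at least $1-2^Be^{-cN^\eta}$. This holds however the message is computed. With (5.2), the loss is at least $cN^\eta$, which proves **Theorem 2(b)**.

### 5.4 Too few training clouds

Let $D$ be fixed, and let $x_0$ be the point $(D,0,\dots,0)$. Attach an independent fair sign to each $\theta\in\Theta$, and set

$$\mu_{\theta,\pm}=(1-N^{-1/2})\,\mu_\theta+N^{-1/2}\,\delta_{\pm x_0}.$$

Given the signs, the data law draws $\theta$ uniformly and samples the points from the measure with the attached sign.

Measures with different $\theta$ still differ by $N^{\eta-1/2-o(1)}$ in a Hermite coefficient of moderate degree. By Cauchy–Schwarz and (3.3), their mixtures have squared Hellinger distance at least $N^{2\eta-1-o(1)}$. Maximum likelihood with known signs therefore recovers $\theta$ from $Z$, with error probability at most $|\Theta|e^{-N^\eta}$. So the true denoiser is within total mean square $o(1)$ of $b_{\mu_{\theta,\pm}}(Z)$.

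If $n\le2^{(1-\epsilon)\mathcal I}$, then with probability at least $1/2$ the label $\theta$ of a fresh cloud did not occur in training. Its sign is then independent of the training data.

We have $Q_{\mu_{\theta,\pm}}\ge1/4$ and $\chi^2(f_{\mu_{\theta,+}}\|f_{\mu_{\theta,-}})\le C/N$. Hence the two laws of $N-1$ noised points are within total variation $1-c$. The two means differ by $2DN^{-1/2}$, so (5.3) gives $\|b_{\mu_{\theta,+}}-b_{\mu_{\theta,-}}\|_\phi^2\ge c/N$. By (5.4), the expected loss is at least $c$ on average over the signs, and so for some choice of them. This proves **Theorem 3(b)**.

## 6 Local moments at low noise

For large $D$ the spectral gap used in Lemma 7 closes. We replace the global expansion by one expansion per small cell. It rests on Barvinok's theorem [18, Theorem 1.3]: *a complex square matrix whose entries all lie within $1/2$ of one has nonzero permanent.*

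### 6.1 The local message

Put $\rho=6\sqrt\ell$ and tile $\mathbb R^m$ by cubes of diameter $1/(5\rho)$. Let $c(y)$ be the center of the cube containing $y$. Keep the at most $CD^m\ell^m$ cubes whose centers lie within $D+\rho$ of the origin.

Let $u_i=z_i-c(z_i)$, and let $\tilde u_i$ be its rounding to $N^{-5}\mathbb Z^m$. For each kept cube, the message lists the sums of $\tilde u_i^\alpha$ over its points, for $0\le|\alpha|\le k=\lceil8\ell\rceil$. These are at most $CD^m\ell^{2m}$ pooled features with $C\ell^2$ bits each. At most $N$ cubes are occupied, which gives the bit count in Theorem 4(a).

Let $\Omega$ be the event that $|X_i-c(Z_i)|\le\rho$ for all $i$. It fails with probability at most $N^{-10}$. Write $P$ for the data law and $y_i=x_i-c(z_i)$. Given $Z=z$ and $\Omega$, the law of $X$ is proportional to

$$P(dx)\prod_i\phi(y_i)\,1_{\{|y_i|\le\rho\}}\,e^{u_i\cdot y_i}.\tag{6.1}$$

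Replacing $u_i$ by $\tilde u_i$ for all $i\ge2$ changes this weight by a factor $1+O(N^{-3})$.

To find the law of $X_1$, we may average (6.1) over permutations of the indices $i\ge2$ within each cube, because $P$ is exchangeable. A cube with $n$ such indices then contributes $e^{g(1)}$ in place of its exponential factors, where

$$g(\zeta)=\log\Big[\frac1{n!}\operatorname{per}\big(e^{\zeta\,\tilde u_i\cdot y_j}\big)_{i,j}\Big],\qquad g(0)=0 .$$

For complex $|\zeta|\le2$ the entries lie within $e^{0.4}-1<1/2$ of one. By Barvinok's theorem, $g$ is analytic on this disk, and $\operatorname{Re}g\le0.4\,n$ there. The Borel–Carathéodory inequality bounds its Taylor coefficients by $|g_j|\le n2^{-j}$.

The coefficient $g_j$ is a symmetric polynomial of degree $j$ in the vectors $\tilde u_i$. By inclusion–exclusion, as in Section 4.3, it depends on them only through their power sums up to degree $j$. The coefficients with $j>k$ sum to at most $N2^{-k}\le N^{-4}$ over all cubes.

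Consider two clouds with the same $z_1$ and the same message, and with all points in kept cubes. After relabeling, their points occupy the same cubes. The two conditional laws of $X_1$ then agree up to a factor $1+O(N^{-3})$, and their means differ by at most $N^{-2}$. Define the denoiser as $\tilde b=\mathbb E[X_1|Z,\Omega]$ evaluated at any representative cloud. Where $\Omega$ is impossible, set $\tilde b=z_1$.

Finally,

$$\big|\mathbb E[X_1|Z]-\tilde b(Z)\big|\le(\rho+1)\,\mathbb P(\Omega^c|Z)+\mathbb E\big[|\xi_1|1_{\Omega^c}\big|Z\big],$$

whose mean square is at most $N^{-4}$. Summing over the points proves **Theorem 4(a)**.

### 6.2 The cost of many clusters

Choose $J\asymp\min\{N/\ell^2,D^m/\ell^{m/2}\}$ sites in the ball of radius $D-1$, at mutual distances at least $C\sqrt\ell$. Assign between $N/(2J)$ and $2N/J$ points to each site, with $N/J\ge\ell^2$. Displace all points of a site by the same vector $\pm(1,0,\dots,0)$, with independent fair signs for different sites. Shuffle the cloud.

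Assigning each noised point to its nearest site and averaging within sites recovers $X$ with probability at least $1-N^{-2A-3}$. Hence $\mathbb E|X-\mathbb E[X|Z]|^2=o(1)$.

Fix a value $w$ of the message, and consider the variables $\min(|\hat b_w(Z_i)-X_i|^2,1)$. An error below one identifies the sign from a single noised point. Each variable therefore has mean at least $\mathbb P(\mathcal N(0,1)>1)>0.15$.

The sums over different sites are independent and bounded by $2N/J$. By Hoeffding's inequality, the total is below $N/10$ with probability at most $e^{-J/800}$. If $B\le J/1600$ and $J$ exceeds a large constant, a union bound over $w$ shows that the loss is at least $cN$. This proves **Theorem 4(b)**.

## 7 Outlook

The large-$N$ counting gives the operator expansion of Ref. [1] an error estimate that needs no hypothesis on its coefficients. The ordering variable is the degree of the pooled moments, the couplings are the numbers $\kappa_j$, and the dependence on the retained moments is resummed into the readout. The same couplings fix the shortest message and, at fixed noise, the exponent of the sample size.

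The results have limits. They are asymptotic and worst-case, and the constants in Theorems 1–3 deteriorate quickly with $D_0$. They do not bound the size of a network that implements the readout. The lower bounds concern the score at a given noise level, and do not exclude samplers that reach the data without approximating it.

Two gaps remain. The window $\kappa_{k+1}=N^{o(1)}$, in which a new moment switches on, is not resolved. For growing $R/\sigma$ the bounds differ by logarithmic factors, and closing this gap needs a version of Lemma 7 that survives the loss of the spectral gap.

On the practical side, the counting suggests a pooling width that grows during sampling, with moments of degree $j$ added near $\sigma=RN^{1/(2j)}$. Whether trained point-cloud models follow this schedule can be tested by ablating their pooled features at each noise level.
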